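# A short proof of an exponential inequality under weak dependence

Claude

*Autonomous unpublished manuscript*

Kallabis and Neumann established a Bernstein-type inequality for bounded random variables whose products have exponentially decaying covariances. We give a short, self-contained proof with the same hypotheses and the same constants. One induction replaces the calculus of centred moments, and Markov's inequality for a shifted even power replaces the lemma of Bentkus and Rudzkis.

*Keywords:* Bernstein-type inequality; cumulants; Markov's inequality; weak dependence

## 1. Introduction

Weak dependence in the sense of Doukhan and Louhichi (1999) restricts only certain covariances between the past and the future of a process, and so covers many time series that are not mixing. Under a condition of this kind, Kallabis and Neumann (2006) obtained a tail bound in which the variance of the sum plays the same role as in Bernstein's inequality.

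Their proof first estimates the so-called centred moments of the process and then imports three results. The first is the formula of Statulevičius (1970), which writes a cumulant as a weighted sum of products of centred moments over connected partitions. The second is an identity for the sum of these weights (Saulis and Statulevičius 1991). The third is the lemma of Bentkus and Rudzkis (1980), which turns cumulant bounds into a tail bound. Doukhan and Neumann (2007) extended this method to non-causal processes and subgeometric decay. Döring *et al.* (2022, Theorem 2.5) shortened the proof of the Bentkus–Rudzkis lemma by relating truncated exponential series to Poisson probabilities, but their version has an extra constant factor.

The present proof needs neither centred moments nor any of these three results. We keep the plan of bounding a cumulant through the largest gap between its time indices, but use nothing about cumulants beyond their definition. There are two simplifications. First, subtracting two instances of the recursion between moments and cumulants produces exactly the covariance that the hypothesis controls. The resulting induction closes with a telescoping sum, and it improves the earlier bound on the $k$th cumulant by the factor $2^{k-1}$. Second, writing $S$ for the sum, we apply Markov's inequality to $(1+hS/p)^p$ with $p$ even. The mean of this power can be bounded in one line, and the factor gained in the first step leaves enough room to reach the original constants.

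The inequality is stated in Section 2, together with remarks on related arguments, and proved in Section 3.

## 2. A Bernstein-type inequality

The following is Theorem 2.1 of Kallabis and Neumann (2006).

**Theorem 2.1.** *Let $K,M\geqslant 0$ and $\beta>0$, and let $X_1,\ldots,X_n$ be real random variables with mean zero and $|X_i|\leqslant M$ almost surely. Assume that*

$$
|\mathrm{cov}(X_{s_1}\cdots X_{s_u},\,X_{t_1}\cdots X_{t_v})|\leqslant K^2M^{u+v-2}\,v\,\mathrm{e}^{-\beta(t_1-s_u)} \tag{2.1}
$$

*whenever $u,v\geqslant1$ and $1\leqslant s_1\leqslant\ldots\leqslant s_u\leqslant t_1\leqslant\ldots\leqslant t_v\leqslant n$. Write $S=X_1+\ldots+X_n$ and $\sigma_n^2=\mathrm{var}(S)$. Take any positive number $A_n\geqslant\sigma_n^2$ and put*

$$
B_n=\left(\frac{16nK^2}{9A_n(1-\mathrm{e}^{-\beta})}\vee1\right)\frac{2(K\vee M)}{1-\mathrm{e}^{-\beta}}.
$$

*Then, for every $t\geqslant0$,*

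$$
P(S\geqslant t)\leqslant\exp\left(-\frac{t^2/2}{A_n+B_n^{1/3}t^{5/3}}\right). \tag{2.2}
$$

***Remark 1.*** (i) The recursion (3.3) below is classical. The idea of bounding cumulants inductively by covariances across a gap goes back to Doukhan and León (1989); see also Dedecker *et al.* (2007, Chapter 4). Related expansions are used for point processes, as in Fenzl (2019, Lemma 3.6). The point of Lemma 3.1 is that, when the induction is arranged as in (3.4), the constant $(k-1)!$ reproduces itself exactly.

(ii) Lemma 3.2 is the summation step of Kallabis and Neumann (2006), with a shorter count of the gaps.

(iii) Replacing the exponential function by a polynomial is a familiar device. Bentkus and Rudzkis (1980) use its Taylor polynomials, and Schmidt *et al.* (1995) use elementary symmetric polynomials. Shifted powers appear in Cantelli's inequality and in Bentkus (2004). The power in Lemma 3.3 is convenient because it is evidently non-negative and its truncation error amounts to adding $t^2/p$ to the variance. Our cumulant bounds allow $p$ to be of order $(t/B_n)^{1/3}$, which explains the term $B_n^{1/3}t^{5/3}$ in (2.2).

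## 3. Proof of Theorem 2.1

Replacing $M$ by $K\vee M$ preserves the hypotheses and does not change $B_n$, so we assume from now on that $K\leqslant M$. We also assume that $M>0$ and $t>0$, since (2.2) is trivial otherwise. Let $q=\mathrm{e}^{-\beta}$.

The mixed cumulants of bounded random variables are defined recursively by

$$
\mathrm{E}[Y_1\cdots Y_k]=\sum_{\pi}\prod_{J\in\pi}\Gamma(Y_j:j\in J), \tag{3.1}
$$

where $\pi$ runs over the partitions of $\{1,\ldots,k\}$. Thus $\Gamma$ is symmetric in its arguments, $\Gamma(Y_1)=\mathrm{E}Y_1$ and $\Gamma(Y_1,Y_2)=\mathrm{cov}(Y_1,Y_2)$. Put

$$
\Gamma_k=\sum_{1\leqslant t_1,\ldots,t_k\leqslant n}\Gamma(X_{t_1},\ldots,X_{t_k}).
$$

Then $\Gamma_1=0$ and $\Gamma_2=\sigma_n^2$, and summing (3.1) over all time indices gives

$$
\mathrm{E}S^k=\sum_\pi\prod_{J\in\pi}\Gamma_{\#J}. \tag{3.2}
$$

We begin by showing that any large gap between the time indices makes a mixed cumulant small.

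**Lemma 3.1.** *If $1\leqslant t_1\leqslant\ldots\leqslant t_k\leqslant n$ and $1\leqslant i<k$, then*

$$
|\Gamma(X_{t_1},\ldots,X_{t_k})|\leqslant(k-1)!\,K^2M^{k-2}q^{t_{i+1}-t_i}.
$$

***Proof.*** We use induction on $k$. For $k=2$ the claim is a case of (2.1), so let $k\geqslant3$. Set $\delta=q^{t_{i+1}-t_i}$ and split $I=\{1,\ldots,k\}$ into $U=\{1,\ldots,i\}$ and $V=I\setminus U$. For $J\subseteq I$, write $X_J=\prod_{j\in J}X_{t_j}$, with $X_\emptyset=1$, and $\gamma_J=\Gamma(X_{t_j}:j\in J)$.

Grouping the partitions in (3.1) by the block that contains $1$, we get

$$
\mathrm{E}X_H=\sum_{J:\,1\in J\subseteq H}\gamma_J\,\mathrm{E}X_{H\setminus J},\qquad 1\in H\subseteq I. \tag{3.3}
$$

From the case $H=I$, subtract $\mathrm{E}X_V$ times the case $H=U$. This gives

$$
\mathrm{cov}(X_U,X_V)=\gamma_I+\sum_{J:\,1\in J\subsetneq I}\gamma_Jc_J,
\qquad
c_J=\begin{cases}\mathrm{cov}(X_{U\setminus J},X_V),&J\subseteq U,\\ \mathrm{E}X_{I\setminus J},&J\not\subseteq U.\end{cases} \tag{3.4}
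$$

Since $\gamma_{\{1\}}=0$, we need only consider sets $J$ of size $k-l$ with $1\leqslant l\leqslant k-2$. In each such term, one of the two factors supplies $\delta$.

*Case $J\subseteq U$.* If $J=U$, then $c_J=0$. Otherwise $\#V\leqslant l-1$, and (2.1) applies to $c_J$ with a gap of at least $t_{i+1}-t_i$. Bounding $\gamma_J$ by the induction hypothesis and using $K\leqslant M$, we obtain

$$
|\gamma_J|\leqslant(k-l-1)!\,M^{k-l},\qquad |c_J|\leqslant(l-1)K^2M^{l-2}\delta .
$$

*Case $J\not\subseteq U$.* Now $J$ meets both $U$ and $V$, so two of its consecutive time indices differ by at least $t_{i+1}-t_i$. We apply the induction hypothesis at this gap. Moreover, $|c_J|\leqslant M^l$, and $c_J=0$ if $l=1$. Hence

$$
|\gamma_J|\leqslant(k-l-1)!\,K^2M^{k-l-2}\delta,\qquad |c_J|\leqslant(l-1)M^l .
$$

In both cases $|\gamma_Jc_J|\leqslant(k-l-1)!\,(l-1)K^2M^{k-2}\delta$, and there are $\binom{k-1}{l}$ sets $J$ for each $l$. By (2.1), the left-hand side of (3.4) has modulus at most $(k-1)K^2M^{k-2}\delta$. Therefore

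$$
|\gamma_I|\leqslant K^2M^{k-2}\delta\left(k-1+(k-1)!\sum_{l=1}^{k-2}\frac{l-1}{l!}\right).
$$

As $(l-1)/l!=1/(l-1)!-1/l!$, the sum equals $1-1/(k-2)!$, and the bracket equals $(k-1)!$. □

Next we sum over the time indices.

**Lemma 3.2.** *For $k\geqslant3$,*

$$
|\Gamma_k|\leqslant k!\,((k-1)!)^2\,\frac{nK^2M^{k-2}}{(1-q)^{k-1}}\leqslant k!\,((k-1)!)^2\,\frac{9A_n}{16}\left(\frac{B_n}{2}\right)^{k-2}.
$$

***Proof.*** Ordering the time indices costs a factor of at most $k!$. An ordered tuple is determined by its first entry and its gaps $g_1,\ldots,g_{k-1}$, so Lemma 3.1, applied at the largest gap, gives

$$
|\Gamma_k|\leqslant k!\,(k-1)!\,nK^2M^{k-2}\sum_{g_1,\ldots,g_{k-1}\geqslant0}q^{\max_jg_j}.
$$

Ordering the gaps costs a further factor of at most $(k-1)!$. Writing the ordered gaps as partial sums of non-negative integers $d_j$, we find

$$
\sum_{0\leqslant g_1\leqslant\ldots\leqslant g_{k-1}}q^{g_{k-1}}=\sum_{d_1,\ldots,d_{k-1}\geqslant0}q^{d_1+\ldots+d_{k-1}}=\frac1{(1-q)^{k-1}}.
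$$

This proves the first inequality. For the second, let $c\geqslant1$ be the bracket in the definition of $B_n$. Then $B_n/2=cM/(1-q)$ and $c^{k-2}\geqslant c\geqslant16nK^2/(9A_n(1-q))$. □

The last lemma passes from cumulants to probabilities. It makes no use of (2.1).

**Lemma 3.3.** *For every $h>0$ and every even integer $p\geqslant2$,*

$$
P(S\geqslant t)\leqslant\exp\left(-ht+\frac{h^2\sigma_n^2}{2}+\Delta_p\right),
\qquad
\Delta_p=\frac{h^2t^2}{2p}+\sum_{k=3}^p\binom pk\left(\frac hp\right)^k|\Gamma_k|.
$$

***Proof.*** Let $\varepsilon=h/p$. Expand $(1+\varepsilon S)^p=\sum_{H\subseteq\{1,\ldots,p\}}(\varepsilon S)^{\#H}$, and use (3.2) to write the mean of each term as a sum over the partitions of $H$. The result is a sum over all families $\mathcal F$ of disjoint non-empty subsets of $\{1,\ldots,p\}$, in which the empty family contributes $1$. Taking absolute values and dropping the requirement of disjointness, we obtain

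$$
\mathrm{E}(1+\varepsilon S)^p=\sum_{\mathcal F}\prod_{J\in\mathcal F}\varepsilon^{\#J}\Gamma_{\#J}
\leqslant\prod_{k=1}^p\left(1+\varepsilon^k|\Gamma_k|\right)^{\binom pk}
\leqslant\exp\left(\sum_{k=1}^p\binom pk\varepsilon^k|\Gamma_k|\right).
$$

In the last sum, the term $k=1$ vanishes and the term $k=2$ is at most $h^2\sigma_n^2/2$. Since $p$ is even, Markov's inequality gives

$$
P(S\geqslant t)\leqslant(1+\varepsilon t)^{-p}\,\mathrm{E}(1+\varepsilon S)^p.
$$

Finally, $(1+\varepsilon t)^{-p}\leqslant\exp(-ht+h^2t^2/(2p))$, because $\ln(1+x)\geqslant x-x^2/2$ for $x\geqslant0$. □

***Proof of Theorem 2.1.*** Put

$$
r=\left(\frac t{B_n}\right)^{1/3},\qquad R=B_n^{1/3}t^{5/3}=\frac{t^2}{r},\qquad h=\frac t{A_n+R}.
$$

It suffices to find an even $p\geqslant 2$ with $\Delta_p\leqslant h^2R/2$. The exponent in Lemma 3.3 is then at most

$$
-ht+\frac{h^2(A_n+R)}2=-\frac{t^2/2}{A_n+R},
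$$

which is the exponent in (2.2).

If $r\leqslant2$, we take $p=2$, since $\Delta_2=h^2t^2/4\leqslant h^2R/2$.

If $r>2$, the interval $[5r/2,\,7r/2]$ contains an even integer $p$. Let $\theta=R/(A_n+R)$, so that $B_nh=\theta/r^2$ and $A_n\theta/(1-\theta)=R$. By Lemma 3.2, the $k$th term of the sum in $\Delta_p$ is at most

$$
\tau_k=\frac{p!}{(p-k)!}\left(\frac hp\right)^k((k-1)!)^2\,\frac{9A_n}{16}\left(\frac{B_n}2\right)^{k-2}.
$$

Since $r>2$,

$$
\tau_3\leqslant\frac98A_nB_nh^3=\frac{9}{8r^2}h^2A_n\theta\leqslant\frac9{32}h^2A_n\theta .
$$

For $3\leqslant k<p$, the inequalities $k^2(p-k)\leqslant4p^3/27$ and $p\leqslant7r/2$ give

$$
\frac{\tau_{k+1}}{\tau_k}=\frac{k^2(p-k)}{2p}\,B_nh\leqslant\frac{2p^2}{27r^2}\,\theta\leqslant\theta .
$$

Summing the geometric series and using $p\geqslant5r/2$, we conclude that

$$
\Delta_p\leqslant\frac{h^2t^2}{5r}+\frac9{32}\,h^2\,\frac{A_n\theta}{1-\theta}=\left(\frac15+\frac9{32}\right)h^2R<\frac{h^2R}2 .
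$$

□

## References

Bentkus, R. and Rudzkis, R. (1980) On exponential estimates of the distribution of random variables. *Lithuanian Math. J.*, **20**, 15–30 (in Russian).

Bentkus, V. (2004) On Hoeffding's inequalities. *Ann. Probab.*, **32**, 1650–1673.

Dedecker, J., Doukhan, P., Lang, G., León, J.R., Louhichi, S. and Prieur, C. (2007) *Weak Dependence: With Examples and Applications*, Lecture Notes in Statist. 190. New York: Springer.

Döring, H., Jansen, S. and Schubert, K. (2022) The method of cumulants for the normal approximation. *Probab. Surv.*, **19**, 185–270. arXiv:2102.01459.

Doukhan, P. and León, J.R. (1989) Cumulants for stationary mixing random sequences and applications to empirical spectral density. *Probab. Math. Statist.*, **10**, 11–26.

Doukhan, P. and Louhichi, S. (1999) A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.*, **84**, 313–342.

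Doukhan, P. and Neumann, M.H. (2007) Probability and moment inequalities for sums of weakly dependent random variables, with applications. *Stochastic Process. Appl.*, **117**, 878–903.

Fenzl, M. (2019) Asymptotic results for stabilizing functionals of point processes having fast decay of correlations. arXiv:1909.13274.

Kallabis, R.S. and Neumann, M.H. (2006) An exponential inequality under weak dependence. *Bernoulli*, **12**, 333–350.

Saulis, L. and Statulevičius, V.A. (1991) *Limit Theorems for Large Deviations*. Dordrecht: Kluwer.

Schmidt, J.P., Siegel, A. and Srinivasan, A. (1995) Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.*, **8**, 223–250.

Statulevičius, V.A. (1970) Limit theorems for random functions. *Lithuanian Math. J.*, **10**, 583–592 (in Russian).
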